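\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Matching Converse to the Expurgated Error Exponent at Positive
Rates for a Family of Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average error reliability function of an explicit family of two-user
discrete memoryless (DM) multiple-access channels (MACs), with large
alphabets, is determined on an open set of positive rate pairs. On this
set it equals the universal expurgated exponent of Nazari, Anastasopoulos
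and Pradhan, and it lies strictly between the random coding and
sphere-packing exponents. In particular, the threshold $\min\{R_X,R_Y\}$
that expurgation places on the dependence between the users' codewords
cannot be lowered for these channels and rates.
\end{abstract}

\section{Introduction}

A basic task in multi-user information theory is to find how small the
average error probability of a code of given length and rates can be. We
study it for a two-user DM-MAC without feedback. Such a channel is a
stochastic matrix $W:\X\times\Y\to\Z$ between finite sets, acting on
blocks by
\[
W^n(\mathbf z|\mathbf x,\mathbf y)=\prod_{t=1}^n W(z_t|x_t,y_t).
\]
Ahlswede~\cite{Ahlswede} and Liao~\cite{Liao} found the rate pairs
$(R_X,R_Y)$ at which the error probability can be driven to zero. Inside
this region the decay is exponential in $n$, and the best exponent is
called the reliability function.

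For point to point channels, the random coding exponent meets the
sphere-packing exponent above the critical rate~\cite{CK}. At low rates,
expurgation gives a larger exponent~\cite{Gallager65}. For channels with no
zero-error capacity, Shannon, Gallager and Berlekamp~\cite{SGB} proved that
this exponent is exact at rate zero. At positive rates, its tightness is
tied to that of the Gilbert--Varshamov bound. Barg and McGregor~\cite{BM}
found the reliability function of some binary symmetric channels on an
interval below the critical rate, but there it equals the random coding
exponent.

For the MAC, random coding exponents were obtained by Slepian and
Wolf~\cite{SW}, Gallager~\cite{Gallager85}, Pokorny and
Wallmeier~\cite{PW}, and Liu and Hughes~\cite{LH}. The last of these is the
exact exponent of its ensemble~\cite{SMG}. Nazari, Anastasopoulos and
Pradhan~\cite{NAP09,NAP10} improved on it by deleting words from the
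larger codebook. In the code that remains, every pair of codewords
satisfies
\begin{equation}\label{constraint}
I(\mathbf x_i\wedge\mathbf y_j|\mathbf u)\le\min\{R_X,R_Y\}+o(1),
\end{equation}
where $\mathbf u$ is a time-sharing sequence and the mutual information is
empirical. Haim, Kochman and Erez~\cite{HKE} later used linear codes to
expurgate both users of an additive channel. In the converse direction,
there are the sphere-packing bounds of Haroutunian~\cite{Haroutunian} and
of Nazari, Pradhan and Anastasopoulos~\cite{NPA}. They use only the
dominant joint type of a code, so they do not see the rare dependent pairs
that \eqref{constraint} restricts. Recently, Yavas and Tan~\cite{YT} proved
a second-order converse that accounts for the interaction of the two
codewords. It concerns a fixed error probability, and it matches random
coding.

Constraint \eqref{constraint} has no single-user counterpart, and the term
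$\min\{R_X,R_Y\}$ in it comes from a crude step: one term of a sum is
bounded by the whole sum. We ask whether this term can nevertheless govern
the performance of the best codes. We show that it can. For an explicit
family of channels and an open set of positive rate pairs,
\[
E_r<E_{ex}=E^*<E_{sp},
\]
where the four quantities are the random coding exponent of~\cite{LH}, the
expurgated exponent, the reliability function, and the sphere-packing
exponent. All bounds are optimized over the input distributions. We know of
no earlier channel without feedback, with one user or several, whose
reliability function has been found on an open set of rates where it
differs from both $E_r$ and $E_{sp}$. The channels are designed for this
purpose. Their alphabets are very large, the gaps are small, and we do not
claim that the expurgated bound is tight in general.

The converse has three steps. First, a large exponent forces the codebook
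of user $X$ to be nearly capacity achieving for a noisier channel. Second,
such a codebook contains a word that is correlated with some word of any
sufficiently rich second codebook, to the full extent allowed by
\eqref{constraint}. Third, this single word of user $X$ causes enough
errors for user $Y$ to match the expurgated bound.

The second step is the main one. A qualitative form of it follows from the
output statistics of good codes~\cite{SV,PV} and Marton's transportation
inequality~\cite{Marton}. That argument loses the square root of the
information deficits of the two codebooks, which is too much: it leaves
open that a slightly deficient code has a better exponent. We prove an
inequality whose loss is linear in both deficits. The proof combines a
sequential coupling, as in~\cite{Marton}, with the more capable ordering of
K\"orner and Marton~\cite{KM}. We use that ordering with an additive slack,
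as Kougang-Yombi and H\k{a}z{\l}a do~\cite{KH}, and we apply it to a
channel that is chosen adaptively.

Section~\ref{prelim} fixes the notation and defines the exponents and the
channels. Section~\ref{main} contains the lemmas, the two theorems, and
their proofs.

\section{Preliminaries}\label{prelim}

We use the notation of~\cite{CK}, with natural logarithms. The uniform
distribution on any finite set is denoted by $Q$, and $h$ is the binary
entropy function. For an input distribution $p$ and a channel $K$, the
output distribution is $pK$ and the mutual information is $I(p,K)$. The
divergence of a random sign with mean $b$ from a fair sign is
\[
\varphi(b)\triangleq\tfrac{1+b}2\log(1+b)+\tfrac{1-b}2\log(1-b)
=\sum_{j=2,4,\dots}\frac{b^j}{j(j-1)}\ \ge\ \frac{b^2}2 .
\]

\begin{definition}
A multi-user code consists of words $\mathbf x_i\in\X^n$, $1\le i\le M_X$,
words $\mathbf y_j\in\Y^n$, $1\le j\le M_Y$, and disjoint sets
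$D_{ij}\subset\Z^n$. Its error probabilities are
\[
e_{ij}\triangleq W^n(D_{ij}^c|\mathbf x_i,\mathbf y_j),\qquad
e_n\triangleq\frac1{M_XM_Y}\sum_{i,j}e_{ij}.
\]
A sequence of codes, with lengths tending to infinity, has rate pair
$(R_X,R_Y)$ if $\frac1n\log M_X\to R_X$ and $\frac1n\log M_Y\to R_Y$. It
attains $E$ if $e_n\le\exp\{-nE+o(n)\}$. The reliability function $E^*$ is
the supremum of the numbers attained at the given rate pair.
\end{definition}

For a distribution $V$ of $(U,X,Y,Z)$, put
\begin{align*}
\Phi(V)&\triangleq D(V_{Z|UXY}\|W|V_{UXY})+I_V(X\wedge Y|U),\\
\Psi(V)&\triangleq\min\big\{I_V(X\wedge YZ|U)-R_X,\
 I_V(Y\wedge XZ|U)-R_Y,\\
&\hspace{4em}I_V(X\wedge Z|U)+I_V(Y\wedge XZ|U)-R_X-R_Y\big\}.
\end{align*}

\begin{definition}
For $P=P_UP_{X|U}P_{Y|U}$ and $\gamma\in[0,\infty]$, let
$E^{[\gamma]}(P)$ be the minimum of $\Phi(V)+|\Psi(V)|^+$ over all $V$ with
\[
V_{UX}=P_{UX},\qquad V_{UY}=P_{UY},\qquad I_V(X\wedge Y|U)\le\gamma .
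\]
Let $E^{[\gamma]}$ be the supremum over $P$, where $U$ may have any finite
alphabet. We write $E_r$ for the case $\gamma=\infty$ and $E_{ex}$ for the
case $\gamma=\min\{R_X,R_Y\}$.
\end{definition}

Here $E_r$ is the exponent of~\cite{LH}. The following statement is
contained in~\cite[Theorem 1 and the proof of Theorem 2]{NAP09}; see
also~\cite{NAP10}.

\begin{fact}\label{ach}
For every $P$ and $R_X,R_Y>0$, there are codes of all large lengths, with
rate pair $(R_X,R_Y)$, that attain $E_{ex}(P)$ on every MAC with the given
alphabets. In each code the words $\mathbf y_j$ have a common type, which
tends to $P_Y$.
\end{fact}

We recall the reason, for $R_X\le R_Y$. Take the ensemble of~\cite{LH} with
minimum equivocation decoding. The probability that the joint type is $V$
and the decoder fails is at most $\exp\{-n[\Phi(V)+|\Psi(V)|^+]+o(n)\}$.
Delete each $\mathbf y_j$ that has
$I(\mathbf x_i\wedge\mathbf y_j|\mathbf u)>R_X+n^{-1/2}$ for some $i$. The
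expected fraction deleted tends to zero, and no new errors arise. Summing
over the remaining types and using lower semicontinuity gives the claim.

By $E_{sp}$ we mean the sphere-packing bound
of~\cite{Haroutunian} or that of~\cite[Theorem 2]{NPA}. Both have the form
\begin{equation}\label{sp}
E_{sp}=\max_{P_{XY}}\ \min_{V_{Z|XY}}D(V_{Z|XY}\|W|P_{XY}).
\end{equation}
The minimum is over channels with $I_V(X\wedge Z|Y)\le R_X$, or
$I_V(Y\wedge Z|X)\le R_Y$, or $I_V(XY\wedge Z)\le R_X+R_Y$. The range of
the maximum includes every product distribution with $H(X)\ge R_X$ and
$H(Y)\ge R_Y$.

We now describe the channels. Let $\X=\mathbb F_2^k$ and $q=2^k$. The
$q$-ary symmetric channel with parameter $\beta$ is
\[
S_\beta(x'|x)\triangleq\beta\,1\{x'=x\}+(1-\beta)/q .
\]
Let $\G$ consist of the $2(q-1)$ functions
\[
g_{a,c}(x)\triangleq c\,(-1)^{a\cdot x},\qquad
a\in\mathbb F_2^k\setminus\{0\},\quad c\in\{-1,1\}.
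\]

\begin{definition}\label{channel}
Let $k,N\ge1$ and $0<\theta\le1/20$. The channel $W_{k,N,\theta}$ has input
alphabets $\X$ and $\Y=(\G\times\{0,1\})\cup\{1,\dots,N\}$.
\begin{itemize}
\item A symbol $y\in\{1,\dots,N\}$ is called blocking. The output is then
$Z=y$.
\item A symbol $y=(g,w)$ is called active, and $w$ is its payload bit. The
channel draws $T\sim S_\theta(\cdot|x)$. The output is $Z=(T,g,w)$ if
$g(T)=-1$, and $Z=(T,g,*)$ if $g(T)=1$.
\end{itemize}
\end{definition}

Thus user $X$ has a symmetric channel whenever user $Y$ does not block it,
and its noisy signal decides whether the payload bit is erased. We write
$G$ for the first component of an active random symbol $Y$.

For user $X$, we need the functions
\[
C(\beta)\triangleq D(S_\beta(\cdot|x)\|Q),\qquad
d(\beta)\triangleq D(S_\beta(\cdot|x)\|S_\theta(\cdot|x)),
\]
which do not depend on $x$. On $(0,\theta)$, $C$ is strictly increasing and
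$d$ is strictly decreasing. For every $p$,
\begin{equation}\label{deficit}
I(p,S_\beta)=C(\beta)-D(pS_\beta\|Q).
\end{equation}
Define $\beta_c$ by
$S_{\beta_c}(\cdot|x)\propto S_\theta(\cdot|x)^{1/2}$, so that $C(\beta_c)$
is the critical rate of $S_\theta$.

For user $Y$, note that $g(T)$ has mean $\theta g(x)$. Its logarithmic
moment generating function is therefore
$\ell_0(\lambda)+g(x)\ell_1(\lambda)$, where
\[
\ell_0(\lambda)\triangleq\tfrac12\log(\cosh^2\lambda-\theta^2\sinh^2\lambda),
\qquad \ell_1(\lambda)\triangleq\artanh(\theta\tanh\lambda).
\]
For $|b|\le1$, let
\begin{equation}\label{Lambda}
\Lambda(b,\tau)\triangleq
\sup_{\lambda\ge0}\{\lambda\tau-\ell_0(\lambda)-b\ell_1(\lambda)\}.
\end{equation}
This is the Cram\'er exponent of the event that the signs $g_t(T_t)$
average at least $\tau$, when the signs $g_t(x_t)$ average $b$. For
$\tau<1$, the function $\Lambda$ is continuous and the maximizer is unique.
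It vanishes for $\tau\le\theta b$ and is strictly increasing in $\tau$ on
$[\theta b,1)$. Since $0\le\ell_1(\lambda)\le\theta\lambda$,
\begin{equation}\label{shift}
\Lambda(b',\tau)\le\Lambda(b,\tau+\theta\xi)
\qquad\text{if }\xi\ge0\text{ and }b'\ge b-\xi .
\end{equation}

\begin{definition}\label{admissible}
A number $\beta\in(\beta_c,\theta)$ is admissible if there are
$b,\tau\in(0,1)$ with
\begin{equation}\label{balance}
\varphi(b)=C(\beta),\qquad \varphi(b)+\Lambda(b,\tau)=d(\beta),
\end{equation}
and if, with $\lambda$ the maximizer in \eqref{Lambda},
\begin{align}
b/\theta&<\tanh\lambda<1/3,\label{A1}\\
\beta C'(\beta)&<\tfrac32C(\beta),\label{A2}\\
L\triangleq\log(N/4q)&>(\log q)/C(\beta).\label{A3}
\end{align}
The set $\mathcal R$ consists of the rate pairs
\begin{equation}\label{rates}
\begin{split}
R_X&=\alpha C(\beta),\\
R_Y&=R_Y(\alpha)\triangleq h(\alpha)+(1-\alpha)\log N
+\alpha\Big[\log|\G|+\frac{1-\tau}2\log2\Big],
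\end{split}
\end{equation}
with $\beta$ admissible and $1/2<\alpha<1$.
\end{definition}

The numbers $b,\tau,\lambda$ are determined by $\beta$ and vary
continuously with it, so the admissible $\beta$ form an open set. Also
$b<1/60$ and $R_X<\alpha\log2<R_Y$.

\section{Main result}\label{main}

A packing lemma asserts that some code avoids certain joint types. We need
the opposite kind of statement: every good code contains them.
Lemma~\ref{fourier} is an estimate for the symmetric channel.
Lemma~\ref{one} couples one letter of user $X$ with one letter of user $Y$.
Lemma~\ref{cover} extends the coupling to sequences and produces a
dependent pair of words. Lemma~\ref{conv} turns this pair into a bound on
the error probability. After that we evaluate the expurgated exponent and
compare it with the other bounds.

For a distribution $p$ on $\X$, write
$\hat p(a)=\sum_xp(x)(-1)^{a\cdot x}$. For a distribution $\nu$ on $\G$,
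let $\pi$ be the distribution of $a$, and let $v_a$ be the conditional mean
of $c$ given $a$ (zero if $\pi(a)=0$). Put
\[
\omega(p,\nu)\triangleq\sum_{a\ne0}\pi(a)\hat p(a)^2 .
\]
By the chain rule and $\varphi(v)\ge v^2/2$,
\begin{equation}\label{chain}
D(\nu\|Q)\ge D(\pi\|Q)+\frac12\sum_a\pi(a)v_a^2 .
\end{equation}

\begin{lemma}\label{fourier}
If $\beta\in(0,1)$ satisfies \eqref{A2}, then for all $p$ and $\nu$,
\[
\omega(p,\nu)\le1-\frac{I(p,S_\beta)}{C(\beta)}+4D(\pi\|Q).
\]
\end{lemma}

\begin{proof}
Let $\kappa$ be the mean of $\hat p(a)^2$ over uniform $a\ne0$. Since
$\hat p(a)^2\in[0,1]$, its variance is at most $\kappa(1-\kappa)$. Apply the
Donsker--Varadhan inequality to the function $(\hat p(a)^2-\kappa)/4$, and
use $e^z\le1+z+z^2$ for $|z|\le1$. This gives
\[
\omega(p,\nu)\le\kappa+\tfrac14\kappa(1-\kappa)+4D(\pi\|Q).
\]
By \eqref{deficit}, it remains to show, for $\kappa>0$, that
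\begin{equation}\label{two}
D(pS_\beta\|Q)\ \ge\ C(\beta\sqrt\kappa)\ \ge\
C(\beta)\big[\kappa+\tfrac14\kappa(1-\kappa)\big].
\end{equation}

The first inequality is the bound on entropy for a given index of
coincidence~\cite{HT}. We include a proof. Write
$pS_\beta(x)=(1+\zeta_x)/q$ and $s=\beta\sqrt\kappa$. By Parseval's
identity, $\zeta$ has mean $0$ and second moment $(q-1)s^2$ under $Q$. The
Cauchy--Schwarz inequality gives
$\zeta_x^2\le(q-1)\sum_{x'\ne x}\zeta_{x'}^2$, and hence
$\zeta_x\le(q-1)s$. Let $f(z)=(1+z)\log(1+z)$. Let $f_2$ be the quadratic
that is tangent to $f$ at $-s$ and equal to $f$ at $(q-1)s$. As $f'''<0$,
we have $f\ge f_2$ on $(-1,(q-1)s]$. The distribution with mass $1/q$ at
$(q-1)s$ and the rest at $-s$ has the same first two moments as $\zeta$.
Therefore
\[
D(pS_\beta\|Q)=\E_Qf(\zeta)\ge\E_Qf_2(\zeta)
=\tfrac1qf((q-1)s)+\tfrac{q-1}qf(-s)=C(s).
\]

For the second inequality, observe that
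\[
C''(s)=\frac{q-1}q\Big[\frac{q-1}{1+(q-1)s}+\frac1{1-s}\Big]
\]
is convex. Hence so is $C(s)/s^2=\int_0^1(1-z)C''(zs)\,dz$. By \eqref{A2},
the derivative of $C(s)/s^2$ at $\beta$ is at most $-C(\beta)/(2\beta^3)$.
The tangent line at $\beta$ gives
\[
C(\beta\sqrt\kappa)\ge
\kappa\,C(\beta)\big[1+\tfrac12(1-\sqrt\kappa)\big].
\]
Since $1-\sqrt\kappa\ge(1-\kappa)/2$, this proves \eqref{two}.
\end{proof}

\begin{lemma}\label{one}
Let $0<b\le1/4$. For all $p$ and $\nu$, there is a channel $K:\X\to\G$ with
$pK=\nu$ such that, for $(X,G)\sim p\times K$,
\begin{align}
\E\,G(X)&\ge b-\tfrac34\omega(p,\nu)-\tfrac32D(\nu\|Q),\label{Ka}\\
I(p,K)&\le\varphi(b)\big[1-\tfrac12\omega(p,\nu)\big].\label{Kb}
\end{align}
If $\beta\in(0,1)$ satisfies \eqref{A2} and $C(\beta)=\varphi(b)$, then
also, for every distribution $p'$ on $\X$,
\begin{equation}\label{Kc}
I(p',K)\ge I(p',S_\beta)-6\varphi(b)D(\nu\|Q).
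\end{equation}
\end{lemma}

\begin{proof}
Define
\[
K(g_{a,c}|x)\triangleq\nu(g_{a,c})
\Big[1+b\big((-1)^{a\cdot x}-\hat p(a)\big)(c-v_a)\Big].
\]
The bracket is at least $1-4b\ge0$. Summing over $c$ gives $\pi(a)$, and
averaging over $x\sim p$ gives $\nu$. So $K$ is a channel, $pK=\nu$, and
$a$ is independent of the input.

Fix $a$, and write $\chi=(-1)^{a\cdot X}$, $s=\hat p(a)$ and $v=v_a$. Given
$a$, the sign $c$ is the output of a binary channel with input $\chi$, and
\[
\E[c|\chi]=v+b(1-v^2)(\chi-s).
\]
The left sides of \eqref{Ka}--\eqref{Kc} are the $\pi$-averages of the
corresponding quantities for these binary channels. First,
\[
\E[c\chi]=sv+b(1-s^2)(1-v^2)\ge b-\tfrac34(s^2+v^2).
\]
Together with \eqref{chain}, this proves \eqref{Ka}.

Next, $I(\chi\wedge c)$ is the mean of $f(b(\chi-s)(c-v))$ under the product
of the marginals, where
\[
f(z)=(1+z)\log(1+z)=z+\sum_{j\ge2}\frac{(-z)^j}{j(j-1)},\qquad|z|\le1 .
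\]
The $j$th central moment of $\chi$ is $(1-s^2)\psi_j(s)$, with
$\psi_j(s)=\frac12[(1-s)^{j-1}+(-1)^j(1+s)^{j-1}]$. Thus
\[
I(\chi\wedge c)=(1-s^2)(1-v^2)\sum_{j\ge2}
\frac{(-b)^j}{j(j-1)}\psi_j(s)\psi_j(v).
\]
We have $\psi_2=1$. For $j\ge3$, $\psi_j(s)^2$ is a polynomial in $s^2$ with
nonnegative coefficients. Their sum is $4^{j-2}$, and the constant term is
$1\{j\text{ even}\}$. Hence
\[
|\psi_j(s)\psi_j(v)|\le1\{j\text{ even}\}+4^{j-2}\,\frac{s^2+v^2}2 .
\]
As $b\le1/4$, we have
$\sum_{j\ge3}4^{j-2}b^j/(j(j-1))\le b^2/2\le\varphi(b)$. Consequently
\[
I(\chi\wedge c)\le\varphi(b)(1-s^2)(1-v^2)\Big(1+\frac{s^2+v^2}2\Big)
\le\varphi(b)\Big(1-\frac{s^2}2\Big),
\]
which proves \eqref{Kb}.

Finally, let $X\sim p'$, so that $\chi$ has mean $s'=\hat p'(a)$. Write
$\E[c|\chi]=z_0+b'\chi$ with $b'=b(1-v^2)$. Suppose $b'>0$. By the
Hermite--Genocchi formula for a second divided difference,
\begin{align*}
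I(\chi\wedge c)&=\tfrac{1+s'}2\varphi(z_0+b')
+\tfrac{1-s'}2\varphi(z_0-b')-\varphi(z_0+b's')\\
&=\tfrac12(1-s'^2)\,b'^2\;
\E\,\varphi''\big(z_0+\eta_1b's'+(\eta_2-\eta_0)b'\big),
\end{align*}
where $(\eta_0,\eta_1,\eta_2)$ is uniform on the simplex. The function
$\varphi''(z)=1/(1-z^2)$ is even and convex, and $\eta_2-\eta_0$ is
symmetric given $\eta_1$. So the expectation is at least its value at
$z_0=s'=0$, which is $2\varphi(b')/b'^2$. It follows that
$I(\chi\wedge c)\ge(1-s'^2)\varphi(b')$, and this is trivial if $b'=0$. By
convexity,
\[
\varphi(b')\ge\varphi(b)-v^2b\artanh b\ge(1-3v^2)\varphi(b).
\]
Averaging over $a$, we obtain
\[
I(p',K)\ge\varphi(b)\Big[1-\omega(p',\nu)-3\sum_a\pi(a)v_a^2\Big].
\]
Lemma~\ref{fourier} and \eqref{chain} now give \eqref{Kc}.
\end{proof}

\begin{lemma}\label{cover}
Let $0<b\le1/4$, and let $\beta\in(0,1)$ satisfy \eqref{A2} and
$C(\beta)=\varphi(b)$. Let $\mathbf X$ be any random sequence in $\X^m$,
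let $\mathbf T$ be the output of $S_\beta^m$ with input $\mathbf X$, and
let $\mathcal A\subset\G^m$ be nonempty. Put
\[
\epsilon\triangleq1-\frac{I(\mathbf X\wedge\mathbf T)}{mC(\beta)},\qquad
\Delta\triangleq\log|\G|-\frac1m\log|\mathcal A| .
\]
Then there are $\mathbf x$ in the support of $\mathbf X$ and
$\mathbf g\in\mathcal A$ with
\[
\frac1m\sum_{t=1}^mg_t(x_t)\ge b-\tfrac32\epsilon-11\Delta .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be uniform on $\mathcal A$. We generate
$\mathbf G=(G_1,\dots,G_m)$ one letter at a time. Given $G^{t-1}$, let
$p_t$ be the conditional distribution of $X_t$, and let
$\nu_t=\nu(\cdot|G^{t-1})$. Let $K_t$ be the channel that Lemma~\ref{one}
assigns to $(p_t,\nu_t)$. Given $(\mathbf X,G^{t-1})$, draw $G_t$ from
$K_t(\cdot|X_t)$. Since $p_tK_t=\nu_t$, the sequence $\mathbf G$ has
distribution $\nu$, and
\[
\sum_t\E D(\nu_t\|Q)=m\Delta .
\]
Put $\Omega=\frac1m\sum_t\E\,\omega(p_t,\nu_t)$. By the chain rule and
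\eqref{Kb},
\begin{equation}\label{up}
I(\mathbf X\wedge\mathbf G)=\sum_t\E I(p_t,K_t)
\le m\varphi(b)(1-\Omega/2).
\end{equation}

Take $\mathbf T$ conditionally independent of $\mathbf G$ given
$\mathbf X$, and set $B_t=(G^{t-1},T_{t+1}^m)$. Exchanging $T_t$ for $G_t$,
one position at a time, gives
\[
I(\mathbf X\wedge\mathbf G)-I(\mathbf X\wedge\mathbf T)
=\sum_t\big[I(\mathbf X\wedge G_t|B_t)-I(\mathbf X\wedge T_t|B_t)\big].
\]
The channel $K_t$ is a function of $B_t$. Given $(\mathbf X,B_t)$, the
letters $G_t$ and $T_t$ have distributions $K_t(\cdot|X_t)$ and
$S_\beta(\cdot|X_t)$. So the $t$th term equals
$\E[I(p'_t,K_t)-I(p'_t,S_\beta)]$, where $p'_t$ is the distribution of
$X_t$ given $B_t$. By \eqref{Kc},
\begin{equation}\label{low}
I(\mathbf X\wedge\mathbf G)\ge m\varphi(b)(1-\epsilon-6\Delta).
\end{equation}
From \eqref{up} and \eqref{low}, $\Omega\le2\epsilon+12\Delta$. Now
\eqref{Ka} yields
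\[
\frac1m\sum_t\E\,G_t(X_t)\ge b-\tfrac34\Omega-\tfrac32\Delta
\ge b-\tfrac32\epsilon-\tfrac{21}2\Delta ,
\]
and some realization is at least as large as the mean.
\end{proof}

From now on the channel is $W_{k,N,\theta}$, and
$(R_X,R_Y)\in\mathcal R$ has the parameters $\alpha,\beta,b,\tau,\lambda$
of Definition~\ref{admissible}.

\begin{lemma}\label{conv}
Suppose that a sequence of codes with rate pair $(R_X,R_Y)$ attains a
finite $E\ge\alpha d(\beta)$. Then $E=\alpha d(\beta)$. If, in each code,
all words $\mathbf y_j$ have the same number of active symbols, then this
number is $\alpha n+o(n)$.
\end{lemma}

\begin{proof}
Every subsequence satisfies the same hypotheses. For both claims, we may
therefore pass to subsequences along which bounded quantities converge.

\emph{Step 1: a subcode of user $Y$.} Call a message $j$ good if
\begin{equation}\label{good}
\frac1{M_X}\sum_ie_{ij}\le2e_n .
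\end{equation}
At least half of the messages are good. Choose $m'$ such that at least
$M_Y/(2n+2)$ good messages have exactly $m'$ active symbols, and let
$m'/n\to\alpha+\delta$. Since $E\ge\alpha d(\beta)$, there are integers
$m''=\alpha n+o(n)$ with
\[
e_n\exp\{m''d(\beta)+n^{2/3}\}\to0 .
\]
Put $m=\min\{m',m''\}$. Classify the chosen messages by their set of active
positions, their blocking symbols, and their active symbols after the first
$m$. Let $\mathcal B$ be a largest class, and let $J$ be the set of its
first $m$ active positions. The words of $\mathcal B$ agree outside $J$,
and
\begin{equation}\label{class}
|\mathcal B|\ge\frac{M_Y}{(2n+2)\binom n{m'}N^{n-m'}(4q)^{m'-m}} .
\end{equation}

\emph{Step 2: the codebook of user $X$.} Fix $j\in\mathcal B$ and let $i$
be uniform. Let $\mathbf X$ be the restriction of $\mathbf x_i$ to $J$. As
in the sphere-packing argument, replace $S_\theta$ by $S_\beta$ at the
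positions in $J$, and call the resulting symbols $\mathbf T$. Under the new
measure, the log-likelihood ratio is a sum of $m$ i.i.d.\ bounded terms
with mean $d(\beta)$. By \eqref{good} and Chebyshev's inequality, the
decoder now fails with probability at most
\[
2e_n\exp\{md(\beta)+n^{2/3}\}+O(n^{-1/3})\to0 .
\]
With $j$ fixed, the output is a function of the $m'$ symbols $T_t$. Fano's
inequality gives
\[
n\alpha C(\beta)-o(n)\le I(\mathbf X\wedge\mathbf T)+(m'-m)\log q .
\]
If $\delta<0$, then eventually $m=m'$ and the right side is at most
$m'C(\beta)$, which is impossible. Hence $\delta\ge0$ and $m/n\to\alpha$.
By \eqref{A3}, the number $\epsilon$ of Lemma~\ref{cover} satisfies
\begin{equation}\label{eps}
\epsilon\le\frac{\delta\log q}{\alpha C(\beta)}+o(1)
\le\frac{\delta L}\alpha+o(1).
\end{equation}

\emph{Step 3: a dependent pair.} Each message in $\mathcal B$ determines a
sequence $\mathbf g\in\G^m$ on $J$. Call the set of messages with a given
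$\mathbf g$ its fiber. Sort the fibers by size into dyadic ranges. We find
an integer $F\ge1$ and a nonempty $\mathcal A\subset\G^m$ such that every
$\mathbf g\in\mathcal A$ has a fiber of size at least $F$, and
$F|\mathcal A|\ge|\mathcal B|/O(n)$. Let
$\log|\G|-\frac1m\log|\mathcal A|\to\Delta$, and put
\[
\Theta\triangleq\Delta+\frac{\delta L}\alpha\ge0,\qquad
\tau'\triangleq\tau-\frac{2\Theta}{\log2}.
\]
As $\alpha>1/2$, we have $h(\alpha+\delta)\le h(\alpha)$. So \eqref{class}
and \eqref{rates} give
\begin{equation}\label{fiber}
\frac1m\log F\ge\frac{1-\tau}2\log2+\Theta-o(1)
=\frac{1-\tau'}2\log2-o(1).
\end{equation}
By Lemma~\ref{cover} and \eqref{eps}, there are a message $i$ and a
sequence $\mathbf g\in\mathcal A$ with
\[
\frac1m\sum_{t\in J}g_t(x_{it})\to b'\ge b-11\Theta .
\]

\emph{Step 4: the errors caused by this pair.} Let $\mathcal F$ be the
fiber of $\mathbf g$, and send $(i,j)$ with $j\in\mathcal F$ over the true
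channel. The words $\mathbf y_j$, $j\in\mathcal F$, differ only in their
payload bits on $J$. So the distribution of the symbols $T_t$ does not
depend on $j$. Given these symbols, the messages of $\mathcal F$ produce at
most $2^{(m-\Sigma)/2}$ different outputs, where
$\Sigma=\sum_{t\in J}g_t(T_t)$. If this number is at most $F/2$, then at
least half of the messages in $\mathcal F$ are decoded wrongly. By
\eqref{fiber}, this happens whenever $\Sigma/m$ exceeds a threshold
$\tau'+o(1)$. The terms of $\Sigma$ are independent and have one of two
distributions, so Cram\'er's theorem gives
\[
\frac1{|\mathcal F|}\sum_{j\in\mathcal F}e_{ij}
\ge\exp\{-m\Lambda(b',\tau')-o(n)\}.
\]
On the other hand, $e_{ij}\le2M_Xe_n$ for each $j\in\mathcal F$, by
\eqref{good}. Therefore $E\le R_X+\alpha\Lambda(b',\tau')$. Since
$2/\log2-11\theta>2$, \eqref{shift} and \eqref{balance} imply
\[
E\le\alpha\big[\varphi(b)+\Lambda(b,\tau-2\Theta)\big]\le\alpha d(\beta).
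\]
Because $\lambda>0$, the last inequality is strict unless $\Theta=0$. Hence
$E=\alpha d(\beta)$ and $\delta=0$.
\end{proof}

\begin{theorem}\label{exact}
For the channel $W_{k,N,\theta}$ and every $(R_X,R_Y)\in\mathcal R$,
\[
E^*=E_{ex}=\alpha d(\beta).
\]
The set $\mathcal R$ is open. It is nonempty if $\theta=1/20$, $k$ is
sufficiently large, and $N$ is sufficiently large given $k$.
\end{theorem}

\begin{remark}
The exponent of~\cite{NAP09,NAP10} uses further constraints on triples and
quadruples of codewords. With minimum equivocation decoding, it lies
between $E_{ex}$ as defined here and $E^*$. It is therefore also exact on
$\mathcal R$.
\end{remark}

\begin{proof}
Fact~\ref{ach} and Lemma~\ref{conv} give
$E_{ex}\le E^*\le\alpha d(\beta)$. We bound $E_{ex}$ from below, in a form
that will be used again.

For $\alpha'\in(0,1)$, let $P_{\alpha'}$ have constant $U$ and uniform $X$.
Let it spread mass $\alpha'$ evenly over the active symbols and mass
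$1-\alpha'$ evenly over the blocking symbols. Take any $V$ with these input
marginals and $\Phi(V)<\infty$. Let $V'$ be $V$ conditioned on $Y$ being
active. Put
\[
\Psi_1=I_V(X\wedge Z)-R_X,\qquad\Psi_2=I_V(Y\wedge XZ)-R_Y .
\]
We have $\Psi(V)\ge\min\{\Psi_1,\Psi_2,\Psi_1+\Psi_2\}$, and hence
\begin{equation}\label{split}
|\Psi(V)|^+\ge\min\{|\Psi_1|^+,|\Psi_2|^+\}.
\end{equation}

Since $\beta_c<\beta<\theta$, there is $\rho\in(0,1)$ with
$S_\beta(\cdot|x)\propto S_\theta(\cdot|x)^{1/(1+\rho)}$. For every
distribution $p$ on $\X$,
\[
D(p\|S_\theta(\cdot|x))+\rho D(p\|Q)
=d(\beta)+\rho C(\beta)+(1+\rho)D(p\|S_\beta(\cdot|x)).
\]
Now $\Phi(V)=D(V\|P_{\alpha'}\times W)$. Data processing and the symmetry
of the matrix $S_\theta$ give
$\Phi(V)\ge\alpha'D(V'_{X|T}\|S_\theta|V'_T)$. As $X$ is uniform, also
$I_V(X\wedge Z)\ge\alpha'[\log q-H_{V'}(X|T)]$. Applying the identity above
to the rows of $V'_{X|T}$, we get
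\begin{equation}\label{boundX}
\Phi(V)+\rho\Psi_1\ge\alpha'd(\beta)+\rho(\alpha'-\alpha)C(\beta).
\end{equation}

Next let $b'=\E_{V'}G(X)$ and $\tau'=\E_{V'}G(T)$. Then
\begin{align}
I_V(X\wedge Y)&\ge\alpha'\varphi(b'),\label{dp}\\
D(V_{Z|XY}\|W|V_{XY})&\ge
\alpha'[\lambda\tau'-\ell_0(\lambda)-b'\ell_1(\lambda)],\nonumber\\
I_V(Y\wedge XZ)&\ge H(Y)-\alpha'\tfrac{1+\tau'}2\log2
=R_Y(\alpha')+\alpha'\tfrac{\tau-\tau'}2\log2 .\nonumber
\end{align}
The first line holds by data processing, since $G(X)$ is a fair sign under
$P_{\alpha'}$ given that $Y$ is active. The second is the
Donsker--Varadhan inequality. The third holds because $Z$ reveals all of
$Y$ except an erased payload bit. Put $\rho'=2\lambda/\log2$, which lies in
$(0,1)$ by \eqref{A1}. Combining the three lines,
\begin{equation}\label{boundY}
\Phi(V)+\rho'\Psi_2\ge\alpha'\Gamma(b')+\rho'[R_Y(\alpha')-R_Y],
\end{equation}
where
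$\Gamma(s)\triangleq\varphi(s)+\lambda\tau-\ell_0(\lambda)-s\ell_1(\lambda)$.
By \eqref{balance} and \eqref{A1},
\begin{equation}\label{Gamma}
\Gamma(b)=d(\beta),\qquad
\Gamma'(s)=\artanh s-\artanh(\theta\tanh\lambda)<0\quad(-1<s\le b).
\end{equation}

Suppose that $0\le b_0\le b$ and $\gamma\le\alpha'\varphi(b_0)$. By
\eqref{dp}, the constraint $I_V(X\wedge Y)\le\gamma$ forces $b'\le b_0$.
From \eqref{split}--\eqref{Gamma},
\begin{equation}\label{general}
\begin{split}
E^{[\gamma]}(P_{\alpha'})\ge\min\big\{
&\alpha'd(\beta)+\rho(\alpha'-\alpha)C(\beta),\\
&\alpha'\Gamma(b_0)+\rho'[R_Y(\alpha')-R_Y]\big\}.
\end{split}
\end{equation}
The choice $\alpha'=\alpha$, $b_0=b$, $\gamma=R_X$ gives
$E_{ex}\ge\alpha d(\beta)$.

The map $(\alpha,\beta)\mapsto(R_X,R_Y)$ is continuous on an open subset of
the plane. It is injective, because $R_X/E^*=C(\beta)/d(\beta)$ determines
$\beta$, and then $R_X$ determines $\alpha$. By invariance of domain,
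$\mathcal R$ is open.

It remains to find an admissible $\beta$ when $\theta=1/20$. For the rest
of this proof, $b$ and $\lambda\ge0$ are free variables. With
$\tau=\ell_0'(\lambda)+b\ell_1'(\lambda)$, the maximizer in \eqref{Lambda}
is $\lambda$. Let $\Xi(b,\lambda)$ be the corresponding value of
$\varphi(b)+\Lambda(b,\tau)$. This function is continuous, $\Xi(0,0)=0$,
and
\[
\Xi(0,\tfrac12\log2)
=\frac{3(1-\theta^2)}{9-\theta^2}\cdot\frac{\log2}2
-\frac12\log\frac{9-\theta^2}8>0.056>-\log(1-\theta).
\]
So we can fix $0<\lambda_1<\lambda_2<\frac12\log2=\artanh\frac13$ and
$0<b<\theta\tanh\lambda_1$, independent of $k$, such that
\[
\Xi(b,\lambda_1)<-\log(1-\theta)<\Xi(b,\lambda_2).
\]
Define $\beta$ by $C(\beta)=\varphi(b)$, and let $k\to\infty$. Since
$s\log q-\log2\le C(s)\le s\log q$, the number $\beta$ is of exact order
$1/\log q$, whereas $\beta_c=O(q^{-1/2})$. Thus $\beta_c<\beta<\theta$ for
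large $k$. Also $d(\beta)\to-\log(1-\theta)$, so \eqref{balance} has a
solution with $\lambda\in(\lambda_1,\lambda_2)$, and \eqref{A1} holds.
Condition \eqref{A2} holds for large $k$ because $C(\beta)$ is fixed and
\[
\beta C'(\beta)-C(\beta)=D(Q\|S_\beta(\cdot|x))\le-\log(1-\beta)\to0 .
\]
Finally, \eqref{A3} holds once $N$ is large.
\end{proof}

We next compare $E^*$ with the earlier bounds. The following theorem shows
that $\min\{R_X,R_Y\}$ is the only threshold that gives the correct
exponent on $\mathcal R$.

\begin{theorem}\label{strict}
For the channel $W_{k,N,\theta}$ and every $(R_X,R_Y)\in\mathcal R$,
\begin{align*}
E^{[\gamma]}&>E^*\qquad\text{if }0\le\gamma<\min\{R_X,R_Y\},\\
E^{[\gamma]}&<E^*\qquad\text{if }\min\{R_X,R_Y\}<\gamma\le\infty .
\end{align*}
Moreover, $E_r<E^*<E_{sp}$.
\end{theorem}

\begin{proof}
Let $\gamma<R_X$, and write $\gamma=\alpha\varphi(b_0)$ with $0\le b_0<b$.
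Then $\Gamma(b_0)>d(\beta)$ by \eqref{Gamma}. For $\alpha'$ slightly larger
than $\alpha$, both terms in \eqref{general} exceed $\alpha d(\beta)$.
Hence $E^{[\gamma]}(P_{\alpha'})>E^*$.

Take $\gamma=0$ here. For $\alpha'$ close to $\alpha$, the product
distribution $P_{\alpha'}$ has $H(X)>R_X$ and $H(Y)>R_Y$. For this input,
every channel allowed in \eqref{sp} has $\Psi(V)\le0$. Therefore
$E_{sp}\ge E^{[0]}(P_{\alpha'})>E^*$.

Now let $\gamma>R_X$, so that $E^{[\gamma]}\le E_{ex}=\alpha d(\beta)$.
Suppose that equality holds, and choose $P^{(l)}$ with
$E^{[\gamma]}(P^{(l)})\to\alpha d(\beta)$. Let $\alpha_l$ be the
probability that $Y$ is active under $P^{(l)}$. For each $l$, take one
sufficiently long code from Fact~\ref{ach}. These codes have rate pair
$(R_X,R_Y)$ and attain $\alpha d(\beta)$, and their words $\mathbf y_j$ have
a fraction $\alpha_l+o(1)$ of active symbols. By Lemma~\ref{conv},
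$\alpha_l\to\alpha$.

Under $P^{(l)}$, let $p_u$ be the distribution of $X$ given $U=u$. Let
$\nu_u$ be that of $G$ given that $U=u$ and $Y$ is active. Let $\E'$ denote
the average over $U$ given that $Y$ is active. Put
\[
\epsilon_l=\E'D(p_US_\beta\|Q)/C(\beta),\qquad
\Delta_l=\E'D(\nu_U\|Q).
\]

We claim that $\epsilon_l\to0$. For $\beta'\in(\beta,\theta)$, let $V$ be
$P^{(l)}$ followed by the channel $W_{k,N,\beta'}$. Then
$\Phi(V)=\alpha_ld(\beta')$. Since $S_\beta=S_{\beta'}S_{\beta/\beta'}$,
data processing and \eqref{deficit} give
\[
I_V(X\wedge YZ|U)=\alpha_l\,\E'I(p_U,S_{\beta'})
\le\alpha_l\big[C(\beta')-\epsilon_lC(\beta)\big].
\]
If $\limsup\epsilon_l>0$, then a fixed $\beta'$ close to $\beta$ makes
$\Psi(V)\le0$ for infinitely many $l$. This would imply
$d(\beta)\le d(\beta')$, which is false. The claim follows.

The maximizer in \eqref{Lambda} is unique, so the function
$s\mapsto\varphi(s)+\Lambda(s,\tau)$ has derivative $\Gamma'(b)<0$ at $b$.
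Fix $\bar b\in(b,1/4]$ with
\begin{equation}\label{bbar}
\alpha\varphi(\bar b)<\gamma,\qquad
\varphi(\bar b)+\Lambda(\bar b,\tau)<d(\beta).
\end{equation}

We construct a second test distribution $V$. Draw $U$, $X$, and the
indicator that $Y$ is active as under $P^{(l)}$. A blocking symbol is also
drawn as under $P^{(l)}$. If $Y$ is active and $U=u$, draw $G$ from $X$
through the channel that Lemma~\ref{one} assigns to $\bar b$, $p_u$ and
$\nu_u$. Then draw the payload bit from its $P^{(l)}$-distribution given
$(U,G)$. The marginals $V_{UX}$ and $V_{UY}$ are those of $P^{(l)}$. By
\eqref{Kb} and \eqref{bbar}, for large $l$,
\[
I_V(X\wedge Y|U)\le\alpha_l\varphi(\bar b)\le\gamma .
\]
By \eqref{Ka} and Lemma~\ref{fourier}, the mean $b_l$ of $G(X)$, given that
$Y$ is active, satisfies
\[
b_l\ge\bar b-\epsilon_l-5\Delta_l .
\]

Put $\tau_l=\tau-2\Delta_l/\log2$, and let $\lambda_l$ be the maximizer
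for $\Lambda(b_l,\tau_l)$. When $Y$ is active, let $T=x'$ with probability
proportional to $S_\theta(x'|X)\exp\{\lambda_lG(x')\}$. Form $Z$ as in
Definition~\ref{channel}. Then $G(T)$ has conditional mean at least
$\tau_l$, with equality if $\lambda_l>0$, and
\[
D(V_{Z|UXY}\|W|V_{UXY})=\alpha_l\Lambda(b_l,\tau_l)
\le\alpha_l\Lambda(\bar b,\tau+\theta\epsilon_l).
\]
The inequality follows from \eqref{shift}, since $5\theta<2/\log2$.

Let $\bar Y$ be $Y$ with its payload bit removed. Given $(U,\bar Y)$, this
bit is independent of $(X,T)$, and it is received only if $G(T)=-1$. Hence
\begin{align*}
I_V(Y\wedge XZ|U)&\le H(\bar Y|U)+\alpha_l\tfrac{1-\tau_l}2\log2\\
&\le h(\alpha_l)+(1-\alpha_l)\log N
+\alpha_l\big[\log|\G|-\Delta_l+\tfrac{1-\tau_l}2\log2\big]\\
&=R_Y(\alpha_l).
\end{align*}
As $\alpha_l\to\alpha$, we get $|\Psi(V)|^+\to0$. Altogether,
\[
\lim_lE^{[\gamma]}(P^{(l)})
\le\alpha\big[\varphi(\bar b)+\Lambda(\bar b,\tau)\big]<\alpha d(\beta)
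\]
by \eqref{bbar}, a contradiction. So $E^{[\gamma]}<E^*$, and the case
$\gamma=\infty$ gives $E_r<E^*$.
\end{proof}

To close, we compare with a point to point channel. There, expurgation
imposes $I(X\wedge\tilde X)\le R$ on two words of the same codebook. A
matching converse would have to find two close words inside one sparse set,
which is a packing problem of Gilbert--Varshamov type. Our argument says
nothing about that problem. In \eqref{constraint} the second word belongs
to another user. For the channels above, the part of that word which
interacts with user $X$ ranges over a set of nearly full entropy. The
converse then becomes a covering problem, and by Lemma~\ref{cover} the
reliability of user $X$ already forces the covering that is needed.

\end{document}
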